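# On Local Proportionality with Binary Valuations and Many Copies of Each Good

Claude

*Autonomous unpublished manuscript*

## Abstract

We study locally proportional and Pareto-efficient allocations of indivisible goods among $n$ agents who have binary additive valuations and form a connected undirected social network. Misra and Nayak showed that deciding whether such an allocation exists is NP-complete. We ask how far this hardness extends as goods become plentiful. We show that it persists with $n^3-10n^2+15n+1$ identical goods that are approved by all agents but one. This holds even if the exceptional agent has a single neighbor and every other agent has at most six non-neighbors.

This number of copies is best possible up to the second-order term, unless P = NP. If $n\ge4$, the valuations are not all identical, and each good has at least $n^3-4n^2+3n+2$ copies, then a suitable allocation always exists and can be found in polynomial time. One copy fewer does not suffice. We also determine the existence threshold, up to absolute constant factors, for networks of maximum degree $\Delta\ge3$. For fixed $\Delta$ it is $\Theta(n^2/\sqrt{\log n})$.

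## 1 Introduction

When resources are divided among the members of a community, each member typically sees only what her acquaintances receive. Local fairness models this by placing the agents on a graph. An allocation is *locally proportional* if every agent values her bundle at least as much as the average bundle of her neighbors. Allocating nothing satisfies this condition, so one also asks for Pareto efficiency. With binary valuations, efficiency means that every good goes to an agent who approves it.

The two requirements can conflict, as they do for two neighbors who want the same single good. Misra and Nayak [13] showed that recognizing when they are compatible is NP-complete. Their reduction uses many different valuations and many goods that are one of a kind. One might therefore expect the difficulty to disappear when the agents mostly agree, or when every good is in ample supply.

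We show that one dissenting agent is enough for hardness. Ample supply does remove the difficulty on connected networks, but only at $n^3-\Theta(n^2)$ copies of each good.

### 1.1 Related Work

Local proportionality was introduced for cake cutting by Abebe, Kleinberg, and Parkes [1] and by Bei, Qiao, and Zhang [2]. Bei et al. [3] gave a discrete bounded protocol for arbitrary graphs, and Tucker-Foltz [16] proved a query lower bound. For indivisible goods, Bredereck, Kaczmarczyk, and Niedermeier [6] and Eiben et al. [8] study the complexity of local envy-freeness on directed networks.

The closest work is that of Misra and Nayak [13], whose model we use. They prove hardness of local proportionality by a reduction from 3-Coloring. They also give a polynomial-time algorithm for quasi-global proportionality, which covers local proportionality on complete graphs. Their hardness result for two agent types concerns envy-freeness and uses three item types. We know of no earlier hardness result for local proportionality with binary valuations and a bounded number of agent or item types.

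Gorantla, Marwaha, and Velusamy [11] asked how many copies of each item guarantee a fair allocation. They showed that enough copies guarantee a complete envy-free allocation, subject to distinctness and divisibility conditions on the groups of identical agents. Gagushin, Mertzanidis, and Psomas [10] gave explicit bounds for any number of groups and item types, using the Frobenius coin problem to round fractional allocations. These guarantees do not include Pareto efficiency. Ours do, for a weaker notion of fairness, and they need no divisibility condition.

### 1.2 Our Contributions

All our results concern binary additive valuations on connected undirected networks.

**One Item Type.** The problem is NP-complete with $n^3-10n^2+15n+1$ identical goods, approved by all agents but one (Theorem 2). The approving agents form a clique minus a graph of maximum degree five. These instances are thus close to two tractable cases at once, namely identical valuations and complete networks. On the same instances, efficient local envy-freeness is decided by a divisibility test.

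**Where Hardness Ends.** If $n\ge4$ and the valuations are not all identical, then $n^3-4n^2+3n+2$ copies of each good guarantee a solution (Theorem 1). This threshold is exact and does not depend on the number of item types. It exceeds the number of copies in our hard instances by less than $6n^2$.

**Sparse Networks.** For non-identical valuations and maximum degree $\Delta\ge3$, the existence threshold is $\Theta(n^2(\psi+\sqrt\psi))$, where $\psi=\Delta/\log_\Delta n$ (Theorem 3). The upper bound uses the chip-firing game of Björner, Lovász, and Shor [4]. The matching example is an expander with a short path attached.

## 2 Preliminaries

An instance consists of a set $A$ of $n$ agents, a simple graph $G$ on $A$, an explicitly listed set of goods, and an additive $0/1$ valuation $\nu_u$ for each agent $u$. We write $N(u)$ for the neighborhood of $u$, with a subscript for graphs other than $G$. We identify a graph with its vertex set when convenient, and write $x(Y)=\sum_{u\in Y}x_u$.

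We discard goods that nobody approves. An allocation is then Pareto-efficient exactly when it gives every good to an agent who approves it. The *slack* of agent $u$ under an allocation $\pi$ is
$$\sum_{w\in N(u)}\big(\nu_u(\pi(u))-\nu_u(\pi(w))\big).$$
The allocation is *locally proportional* if all slacks are nonnegative, which is a rearrangement of the definition in [13]. Slacks add when allocations of disjoint sets of goods are combined.

> **Locally Proportional Allocation ($\mathcal E$-LPA)**
> **Input:** An instance as above.
> **Question:** Is some allocation both locally proportional and Pareto-efficient?

We call such an allocation a *solution*. The *type* of a good is the set of agents who approve it, and goods of type $A$ are *universal*. The *multiplicity* of an instance is the smallest number of goods of any type that occurs.

If $G$ is connected and the valuations are identical, then a solution exists exactly when $n$ divides the number of goods. Indeed, an agent with a smallest bundle has nonnegative slack only if all her neighbors have bundles of that size. We therefore focus on *non-identical* instances, in which some good is not universal.

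**Pendant instances.** A *rooted graph* $(K,v)$ is a connected graph $K$ with a distinguished vertex $v$. The *pendant instance* $I(K,v,m)$ is obtained by adding an agent $z$ adjacent only to $v$. It has $m$ goods, each approved by everyone except $z$. For $s\in\mathbb Z^K$, define
$$\sigma(u)=\sum_{w\in N_K(u)}(s_u-s_w)+[u=v]\,s_v ,$$
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. Summing over $Y\subseteq K$ gives
$$\sigma(Y)=\sum_{\substack{uw\in E(K)\\ u\in Y,\ w\notin Y}}(s_u-s_w)+[v\in Y]\,s_v. \tag{1}$$
We call $s$ *admissible* if $\sigma\ge0$ everywhere. We call $m$ *feasible for $(K,v)$* if some admissible vector has $s(K)=m$.

**Lemma 1.** *If $s$ is admissible, then (a) $\sigma(K)=s_v$; (b) $s_u\ge s_v\ge0$ for all $u$; and (c) $|s_u-s_w|\le s_v$ for every edge $uw$.*

*Proof.* Taking $Y=K$ in (1) gives (a), and hence $s_v\ge0$. If the set $Y$ on which $s$ is smallest did not contain $v$, then connectivity and (1) would give $\sigma(Y)<0$. This proves (b). For (c), suppose $s_u>s_w$ and take $Y=\{x:s_x\ge s_u\}$. All terms on the right of (1) are nonnegative, so $s_u-s_w\le\sigma(Y)\le\sigma(K)=s_v$. ∎

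In particular, admissible vectors are nonnegative, and $I(K,v,m)$ has a solution exactly when $m$ is feasible for $(K,v)$. In contrast, it has an efficient locally envy-free allocation exactly when $|K|$ divides $m$, since adjacent agents of $K$ must then receive equally many goods.

Rooted graphs also let us handle general instances one type at a time. Let $G$ be connected and let $S\neq A$ be a type. A *site* of $S$ is a pair $(K,v)$, where $K$ is a component of $G[S]$ and $v\in K$ has a neighbor outside $S$. A site exists by connectivity.

**Lemma 2.** *Let $(K,v)$ be a site of $S$ and let $s$ be admissible. If each $u\in K$ receives $s_u$ goods of type $S$, then each $u\in K$ has slack at least $\sigma(u)$, and all other agents have slack zero.*

*Proof.* Each neighbor of $u\in K$ outside $K$ contributes $s_u\ge0$ to her slack, and $v$ has at least one such neighbor. An agent outside $K$ either does not approve these goods or has no neighbor in $K$. ∎

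## 3 General Networks

### 3.1 The exact threshold for existence

**Theorem 1.** *Let $n\ge4$. Every non-identical instance on a connected network of $n$ agents, with multiplicity at least*
$$n^3-4n^2+3n+2=n(n-1)(n-3)+2,$$
*has a solution, and one can be found in polynomial time. For every $n\ge4$, the guarantee fails if this bound is reduced by one.*

Put $F(k)=(k-1)(k^2-1)-k$, so that the bound in the theorem is $F(n-1)+1$. For $k\ge2$ we have $F(k)-F(k-1)=3k^2-5k\ge k$. The first lemma is the Frobenius calculation for coins of values $k$ and $k^2-1$.

**Lemma 3.** *Every $m>F(k)$ is feasible for every rooted graph on $k$ vertices.*

*Proof.* Write $m=kq-r$ with $0\le r<k$. If $q\le kr-1$, then $m\le r(k^2-1)-k\le F(k)$. Hence $q\ge kr$. Set $s_v=q-r$, and set $s_u=q$ for $u\ne v$. Then $\sigma(u)\ge0$ for $u\ne v$, and $\sigma(v)\ge q-r-(k-1)r\ge0$. ∎

The second lemma supplies both the extremal example and the setting for our reduction.

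**Lemma 4.** *Let $K$ have $k$ vertices, let $v$ be adjacent to all the others, and let $H$ be the complement of $K-v$. For an integer $1\le j<k$, the number $m=(k-j)(k^2-1)-k$ is feasible for $(K,v)$ if and only if some $g\in\mathbb Z^H$ satisfies $g(H)\ge1$ and*
$$(k-d_H(u))\,g_u+g(N_H(u))\le k-j\qquad\text{for all }u\in H, \tag{2}$$
*where $d_H(u)$ is the degree of $u$ in $H$.*

*Proof.* Put $r=k-j$ and $q=kr-1$, so that $m=kq-r$. Write $s_u=q-g_u$ for $u\in K$. The condition $s(K)=m$ says that $g_v=r-g(H)$. Under this condition,
$$\sigma(v)=(k+1)s_v-m=(k+1)\,g(H)-1,$$
and for $u\in H$,
$$\sigma(u)=r-g(N_H(u))-(k-d_H(u))\,g_u .$$
These quantities are nonnegative exactly when the stated inequalities hold. ∎

*Proof of Theorem 1.* If there are no universal goods, choose a site for each type. Each site has at most $n-1$ vertices, so Lemmas 2 and 3 let us allocate each type with nonnegative slacks.

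Now suppose that there are $m_A>0$ universal goods. Fix another type $S$, with $m_S$ goods and a site $(K,v)$ of size $k$. Both $m_A$ and $m_S$ exceed $n(n-1)$. We pool $b\ge 0$ goods of type $S$ with the universal goods, choosing $b$ so that $n$ divides $m_A+b$.

- If $k\le n-2$, take $b\le n-1$. Then $m_S-b>F(n-1)-(n-1)\ge F(k)$, so $m_S-b$ is feasible for $(K,v)$. Also $b\le m_A/n$.
- If $k=n-1$, use the Chinese remainder theorem to take $b<n(n-1)$ such that, in addition, $k$ divides $m_S-b$. A constant vector shows that $m_S-b$ is feasible. Also $b<m_A$.

In both cases $b\le k(m_A+b)/n$. We can therefore give every agent $(m_A+b)/n$ goods from the pool, with the $b$ goods of type $S$ going to agents of $K$. All these bundles have the same size and are fully approved by their owners, so all slacks are nonnegative. Lemma 2 handles the remaining goods of type $S$, and the other types are allocated as before. Every step takes polynomial time.

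For tightness, apply Lemma 4 with $j=1$ to a clique on $k=n-1$ vertices. Here (2) forces $g_u\le0$ for all $u\in H$, so $I(K,v,F(n-1))$ has no solution. ∎

Together with the divisibility test for identical valuations, Theorem 1 solves $\mathcal E$-LPA in polynomial time on connected networks whose multiplicity meets the threshold. We next show that the problem is NP-complete just below it.

### 3.2 NP-hardness for one item type

**Theorem 2.** *The $\mathcal E$-LPA problem is NP-complete on pendant instances $I(K,v,m)$ with $n$ agents in which*
$$m=n^3-10n^2+15n+1$$
*and the complement of $K$ has maximum degree at most five. Under the Exponential Time Hypothesis, these instances cannot be decided in time $2^{o(n)}$.*

We start from a variant of the standard reduction for paths that avoid forbidden pairs, due to Gabow, Maheshwari, and Osterweil [9]. A cycle in an edge-colored graph is *rainbow* if its edges have distinct colors.

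**Lemma 5.** *From a 3-CNF formula $\phi$, one can construct in polynomial time an edge-colored graph $\Gamma$, of size linear in the number of variables and clauses, and an edge $f^*$ with the following properties.*

1. *Every vertex has degree two or three.*
2. *Every color appears on one or two edges, and the color of $f^*$ appears only once.*
3. *Every edge that shares its color has an endpoint of degree two.*
4. *The formula $\phi$ is satisfiable if and only if $f^*$ lies on a rainbow cycle.*

*Proof.* A *switch* with $t$ routes consists of two paths $a_1\cdots a_t$ and $b_1\cdots b_t$, together with a *route* from $a_i$ to $b_i$ for each $i$. A route is a path with at least two edges whose internal vertices are new.

For each variable $x$, take a switch with two routes, labeled $x$ and $\bar x$. For each clause, take a switch with three routes, labeled by its literals. Arrange the switches cyclically, and link the vertex $b_1$ of each to the vertex $a_1$ of the next. Let $f^*$ be one of these links.

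For every occurrence of a literal $\ell$ in a clause, introduce a new color. Put it on one edge of the corresponding clause route and on one edge of the variable route labeled $\bar\ell$. Make the variable routes just long enough for these edges to be distinct. Give every remaining edge a color of its own. The size bound and the first three properties are immediate.

Given a satisfying assignment, traverse every switch using just one route, labeled by a true literal. The resulting cycle is rainbow.

Conversely, a cycle through $f^*$ uses every link, so it contains at least one whole route of every switch. For each variable, choose one such route and make its label true. If the cycle is rainbow and contains a clause route labeled $\ell$, then it cannot contain the variable route labeled $\bar\ell$. Thus $\ell$ is true, and every clause is satisfied. ∎

*Proof of Theorem 2.* An allocation can be checked in polynomial time, so the problem is in NP. For hardness, take $\Gamma$ and $f^*$ from Lemma 5. We first build a graph $H$ whose edges will be the *missing* edges of the network.

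- Each edge of $\Gamma$ gives an *edge agent*.
- Each vertex of $\Gamma$ gives a *vertex agent*, adjacent in $H$ to the agents of its incident edges.
- Each color gives a *color agent*, adjacent in $H$ to the agents of the edges with that color.
- A *bonus agent* $\beta$ is adjacent in $H$ to the agent of $f^*$.
- New *leaves* are attached until each vertex agent has degree three, and each color agent and $\beta$ have degree five.

Let $K$ be the complement of $H$ together with a root $v$ adjacent to all its vertices, and put $k=|K|=n-1$. By repeating clauses we may assume that $k\ge40$. The reduced instance is $I(K,v,m)$ with
$$m=(k-7)(k^2-1)-k=n^3-10n^2+15n+1 .$$

We analyze it using Lemma 4 with $j=7$. Define the *demand* of $u\in H$ as $\delta_u=7-d_H(u)$. Its values are as follows.

| Agent | vertex | color or $\beta$ | edge other than $f^*$ | $f^*$ | leaf |
|---|---|---|---|---|---|
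| Demand | 4 | 2 | 4 | 3 | 6 |

In the forward direction, suppose that a rainbow cycle of length $t$ contains $f^*$. Set $g=-2$ on its $t$ edge agents. Set $g=1$ on its $t$ vertex agents, on its $t$ color agents, and on $\beta$. Set $g=0$ elsewhere. Then $g(H)=1$.

If $g_u=1$, then $g(N_H(u))=-\delta_u$, so (2) holds with equality. For every other $u$, the left side of (2) is at most $5\le k-7$. Hence the instance has a solution.

In the reverse direction, let $g$ satisfy the conditions of Lemma 4. We first extract a covering condition that does not involve $k$.

**Claim 1.** *There are a set $X\subseteq H$ and a nonnegative integer vector $y$ on $H$ such that $|X|\ge y(H)+1$ and $y(N_H(u))\ge\delta_u$ for every $u\in X$.*

*Proof.* Put $X=\{u:g_u\ge1\}$ and $e_w=\max(-g_w,0)$. Split $e_w$ into $y_w=\min(e_w,6)$ and the overflow $o_w=e_w-y_w$. For $u\in X$, inequality (2) gives
$$e(N_H(u))\ge(k-d_H(u))(g_u-1)+\delta_u .$$
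Since $\delta_u\le6$, it follows that $y(N_H(u))\ge\delta_u$. If $g_u\ge2$, it also follows that
$$o(N_H(u))\ge(k-5)(g_u-1)-30\ge5(g_u-1).$$
Each vertex lies in at most five neighborhoods, so summing gives $o(H)\ge\sum_{u\in X}(g_u-1)$. Therefore
$$1\le g(H)=|X|+\sum_{u\in X}(g_u-1)-y(H)-o(H)\le|X|-y(H).\qquad ∎$$

The degrees in $H$ were chosen so that this covering condition can only be met with nothing to spare.

**Claim 2.** *We have $\beta\in X$, the vector $y$ vanishes on leaves, and $y(N_H(u))\in\{0,\delta_u\}$ for every $u\ne\beta$.*

*Proof.* Put $\lambda_w=\sum_{u\in N_H(w)\setminus\{\beta\}}1/\delta_u$. We check that $\lambda_w\le1$ for every $w$.

- For an edge agent, $\lambda_w=\frac14+\frac14+\frac12=1$.
- For a vertex agent, $\lambda_w\le\frac13+\frac14+\frac14<1$.
- For a color agent with two edges, $\lambda_w=\frac24+\frac36=1$.
- For any other color agent, and for $\beta$, $\lambda_w\le\frac13+\frac46=1$.
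- For a leaf, $\lambda_w\le\frac12$.

Claim 1 now gives
$$y(H)\le|X|-1\le|X\setminus\{\beta\}|\le\sum_{u\ne\beta}\frac{y(N_H(u))}{\delta_u}=\sum_w\lambda_wy_w\le y(H).$$
All the inequalities must be equalities. The second gives $\beta\in X$. The third gives $y(N_H(u))=[u\in X]\,\delta_u$ for $u\ne\beta$. The last gives $y_w=0$ whenever $\lambda_w<1$, which includes all leaves. ∎

Regard the values of $y$ on edge agents as weights on the edges of $\Gamma$. By Claim 2, the total weight of each color is $0$ or $2$, and the total weight at each vertex is $0$ or $4$. Since $\beta\in X$, the edge $f^*$ has weight at least $2$.

The color condition bounds every weight by $2$. It also excludes weight $1$ on an edge with a color of its own. Every other edge has an endpoint of degree two, where a weight of $1$ would make the total lie between $1$ and $3$. Thus all weights are $0$ or $2$.

The edges of weight $2$ have distinct colors, include $f^*$, and meet each vertex zero or two times. Hence $f^*$ lies on a rainbow cycle, and $\phi$ is satisfiable.

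Finally, $n$ is linear in the number of variables and clauses of $\phi$. Under the Exponential Time Hypothesis, 3-SAT has no algorithm that is subexponential in this quantity [12]. This gives the running time bound. ∎

## 4 Networks of Bounded Degree

The examples so far are dense. Let $\mu(n,\Delta)$ be the least number such that multiplicity at least $\mu(n,\Delta)$ guarantees a solution for every non-identical instance on a connected $n$-agent network of maximum degree at most $\Delta$. Throughout this section,
$$\tau=\log_\Delta n\qquad\text{and}\qquad\psi=\Delta/\tau .$$
For $3\le\Delta<n$, we have $1\le\tau\le\sqrt n$ and $\psi\ge1/\ln n$.

**Theorem 3.** *For all sufficiently large $n$ and all $3\le\Delta<n$,*
$$\mu(n,\Delta)=\Theta\big(n^2(\psi+\sqrt\psi)\big),$$
*with absolute implied constants. In particular, $\mu(n,\Delta)=\Theta(n^2/\sqrt{\log n})$ for every fixed $\Delta\ge3$.*

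### 4.1 Upper bound by chip-firing

Taking a good away from an agent passes one unit of her slack to each neighbor who approves that good. This is a move of the chip-firing game [4]. We round the equal division upward and show that the game lasts long enough to remove the excess.

**Lemma 6.** *Let $(K,v)$ have $k\le n$ vertices and maximum degree at most $\Delta$. Every $m\ge M:=\lceil8n^2(\psi+\sqrt\psi)\rceil$ is feasible for $(K,v)$.*

*Proof.* Put $q=\lceil m/k\rceil\ge8n(\psi+\sqrt\psi)$, and start from the admissible vector $s\equiv q$. While $s(K)>m$ and some vertex has $\sigma(u)\ge\Delta+1$, decrease $s_u$ by one. This lowers $\sigma(u)$ by at most $\Delta+1$ and lowers no other value of $\sigma$. Thus $s$ remains admissible.

Suppose that the process stops with $s(K)>m$. Then $\sigma\le\Delta$ everywhere, and the vector $g=q-s$ is nonnegative with $g(K)<k$.

We first bound $s_v$. Let $V_i$ be the set of vertices at distance exactly $i$ from $v$, and let $B_i=V_0\cup\dots\cup V_i$. Then $|B_i|\le2\Delta^i$. Every edge $uw$ leaving $B_i$ has its inner endpoint $u$ in $V_i$ and satisfies $s_w-s_u\le g_u$. By (1),
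$$s_v\le\sigma(B_i)+\Delta\,g(V_i)\le2\Delta^{i+1}+\Delta\,g(V_i).$$
There are more than $\tau/2$ integers $i$ with $0\le i\le\tau/2$, so one of them has $g(V_i)\le2n/\tau$. For this $i$, we also have $\Delta^i\le\sqrt n\le n/\tau$. Hence
$$s_v\le\Phi:=4n\psi .$$

Since $g(K)<k$, some vertex has $s$-value $q$. Take a path $v=u_1,u_2,\dots$ to such a vertex. Lemma 1(c) gives $s_{u_i}\le i\Phi$. The path therefore has at least $q/\Phi$ vertices, and its first $\lfloor q/(2\Phi)\rfloor$ vertices have $g\ge q/2$. As $q\ge2\Phi$, we obtain
$$g(K)\ge\frac{q}{4\Phi}\cdot\frac q2\ge\frac{64n^2\psi}{32n\psi}=2n .$$
This contradicts $g(K)<k$. ∎

*Proof of the upper bound in Theorem 3.* We show that multiplicity $2M+n$ suffices. If there are no universal goods, this follows from Lemmas 2 and 6.

Otherwise, fix a type $S\ne A$ with a site $(K,v)$. Hand out universal goods in rounds, one per agent, until the number $m'$ remaining satisfies $M\le m'<M+n$. Apply Lemma 6 to the rooted graph $(G,v)$, and allocate these $m'$ goods according to the resulting vector $s$. Every agent other than $v$ has nonnegative slack, and $v$ has slack $\sigma(v)-s_v\ge-s_v$.

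Now give each agent of $K$ exactly $s_v$ goods of type $S$. By Lemma 2, this raises the slack of $v$ by at least $s_v$ and lowers no slack. By Lemma 1(b), it uses at most $ns_v\le m'<M+n$ goods. At least $M$ goods of each non-universal type remain, and Lemmas 2 and 6 allocate them. ∎

### 4.2 Lower bound from expanders

The *edge expansion* of a graph is the minimum of $|\partial Y|/|Y|$ over nonempty sets $Y$ containing at most half the vertices, where $\partial Y$ is the set of edges leaving $Y$. We use the following published facts.

- **(E1)** There is an absolute constant $C_0$ such that, for all large $h$ and all even $d$ with $4\le d\le h/2$, some simple $d$-regular graph on $h$ vertices has all its nontrivial adjacency eigenvalues in $[-C_0\sqrt d,C_0\sqrt d]$. See [7] for $d\le h^{2/3}$ and [15] for larger $d$.
- **(E2)** For every large even order, there is a cubic graph whose edge expansion is at least an absolute positive constant [5].
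- **(E3)** A graph of maximum degree $d$ and edge expansion $\eta$ has second smallest Laplacian eigenvalue at least $\eta^2/(2d)$ [14].

The next lemma follows from these by a standard mixing argument. The Laplacian $L$ of a graph is given by $(Lx)_u=\sum_{w}(x_u-x_w)$, where $w$ ranges over the neighbors of $u$.

**Lemma 7.** *There is an absolute constant $C_1$ with the following property. For large $n$, $n/2\le h\le n$, and $3\le\Delta<n$, there is a connected graph $W$ on $h$ vertices that has maximum degree at most $\Delta$ and a vertex $a$ of degree less than $\Delta$, and in which every $x\in\mathbb R^W$ with mean $\bar x$ satisfies*
$$\sum_{u\in W}|x_u-\bar x|\le\frac{C_1}{\psi}\,\|Lx\|_1 .$$

*Proof.* We first choose $W$ and a number $D\ge c\Delta$ such that $P=I-L/D$ is stochastic and its eigenvalues on zero-sum vectors have absolute value at most $\Delta^{-c}$. Here $c>0$ is an absolute constant. The eigenvalue bound implies that $W$ is connected.

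If $\Delta$ is at least a sufficiently large constant $\Delta_0$, use (E1) with an even $d\in[\Delta/8,\Delta/4]$, and put $D=d$. The eigenvalues in question have absolute value at most $C_0/\sqrt d\le\Delta^{-1/4}$. Any vertex can serve as $a$.

If $\Delta<\Delta_0$, take a graph from (E2) on $h-1$ or $h-2$ vertices, and subdivide one edge once or twice to reach $h$ vertices. This reduces the edge expansion by at most a constant factor. Let $a$ be a subdividing vertex and put $D=6$. The eigenvalues of $L$ lie in $[0,6]$. By (E3), the eigenvalues in question therefore lie in $[0,1-\gamma]$ for an absolute $\gamma>0$. A small enough $c$ works in both cases.

Now assume, after a shift, that $\bar x=0$, and put $t=\lceil\tau/c\rceil$. Then
$$\|P^tx\|_1\le\sqrt n\,\Delta^{-ct}\|x\|_2\le n^{-1/2}\|x\|_1\le\tfrac12\|x\|_1 .$$
The matrix $P$ is symmetric and stochastic, so it does not increase $\ell_1$ norms. The identity $x-P^tx=\frac1D\sum_{i<t}P^iLx$ thus gives $\|x\|_1\le(2t/D)\|Lx\|_1$. Finally, $2t/D=O(\tau/\Delta)=O(1/\psi)$. ∎

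*Proof of the lower bound in Theorem 3.* Put $\ell=\lfloor1/\sqrt\psi\rfloor\le\sqrt{\ln n}$ and $h=n-1-\ell$. Take $W$ and $a$ from Lemma 7. Form $K$ by attaching a path $p_1\cdots p_\ell p_{\ell+1}$, where $p_{\ell+1}=a$ and the other vertices are new. The root is $p_1$. The corresponding pendant instances have $n$ agents and maximum degree at most $\Delta$.

Fix an absolute constant $0<\varepsilon<\min\{1/16,\,1/(32C_1)\}$, and let
$$q=\lfloor\varepsilon n(\psi+\sqrt\psi)\rfloor,\qquad m=hq-\lfloor h/2\rfloor .$$
For large $n$, we have $m=\Omega(n^2(\psi+\sqrt\psi))$. It suffices to show that $m$ is not feasible. Suppose, to the contrary, that $s$ is admissible with $s(K)=m$, and let $x$ be its restriction to $W$.

**Claim 3.** *The vertices $p_1,\dots,p_\ell$ hold at most $2\varepsilon n$ goods in total, and $\|Lx\|_1\le4\varepsilon n\psi$.*

*Proof.* Put $s_{p_0}=0$. Admissibility at $p_1,\dots,p_\ell$ says that the increments $s_{p_i}-s_{p_{i-1}}$, for $1\le i\le\ell+1$, are nonincreasing. The last increment $\theta=s_a-s_{p_\ell}$ is therefore at most $s_a/(\ell+1)$.

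The vector $x-s_{p_\ell}\mathbf 1$ is admissible for $(W,a)$, with the same values of $\sigma$ as $s$. By Lemma 1, $\sigma(W)=\theta\ge0$ and $s_a$ is the minimum of $x$. Since $s\ge0$, we get $s_a\le m/h\le q$. All increments are nonnegative, so $p_1,\dots,p_\ell$ hold at most $\ell q$ goods in total. Moreover, $(Lx)_u=\sigma(u)-[u=a]\,\theta$, and so
$$\|Lx\|_1\le2\theta\le\frac{2q}{\ell+1}.$$

If $\psi>1$, then $\ell=0$ and $q\le2\varepsilon n\psi$. If $\psi\le1$, then $q\le2\varepsilon n\sqrt\psi$ and $\ell\le1/\sqrt\psi\le\ell+1$. Both assertions follow in either case. ∎

The path holds at most $2\varepsilon n\le h/4$ goods, so the mean $\bar x$ lies in $[q-\frac34,\,q-\frac14]$. Every entry of $x$ is an integer, and hence differs from $\bar x$ by at least $\frac14$. Lemma 7 and Claim 3 give
$$\frac n8\le\frac h4\le\sum_{u\in W}|x_u-\bar x|\le4C_1\varepsilon n<\frac n8,$$
a contradiction. ∎

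## 5 Concluding Remarks

On connected networks with binary valuations, the hardness of efficient local proportionality survives with one item type, one dissenting agent, and more than $n^3-10n^2$ copies. It is gone at $n^3-4n^2+3n+2$ copies. Connectivity is needed for the existence guarantee: an isolated edge whose two agents approve exactly the same odd number of goods, wanted by nobody else, rules out a solution at any multiplicity.

Two questions remain. The existence threshold is exact, but we have located the onset of NP-hardness only within a window of fewer than $6n^2$ copies, and we do not know its second-order coefficient. Also, Theorem 3 concerns existence only. We do not know whether the problem is NP-hard on networks of maximum degree three with multiplicity $\Omega(n^2/\sqrt{\log n})$.

## References

1. R. Abebe, J. Kleinberg, and D. Parkes. Fair division via social comparison. *AAMAS*, 2017.
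2. X. Bei, Y. Qiao, and S. Zhang. Networked fairness in cake cutting. *IJCAI*, 2017.
3. X. Bei, X. Sun, H. Wu, J. Zhang, Z. Zhang, and W. Zi. Cake cutting on graphs: a discrete and bounded proportional protocol. *SODA*, 2020.
4. A. Björner, L. Lovász, and P. Shor. Chip-firing games on graphs. *European Journal of Combinatorics* 12, 1991.
5. B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9, 1988.
6. R. Bredereck, A. Kaczmarczyk, and R. Niedermeier. Envy-free allocations respecting social networks. *AAMAS*, 2018. Full version: arXiv:2011.11596.
7. N. Cook, L. Goldstein, and T. Johnson. Size biased couplings and the spectral gap for random regular graphs. *Annals of Probability* 46, 2018.
8. E. Eiben, R. Ganian, T. Hamm, and S. Ordyniak. Parameterized complexity of envy-free resource allocation in social networks. *Artificial Intelligence* 315, 2023.
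9. H. Gabow, S. Maheshwari, and L. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2, 1976.
10. E. Gagushin, M. Mertzanidis, and A. Psomas. On the existence of fair allocations for goods and chores under dissimilar preferences. arXiv:2511.03810, 2025.
11. P. Gorantla, K. Marwaha, and S. Velusamy. Fair allocation of a multiset of indivisible items. *SODA*, 2023.
12. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.
13. N. Misra and D. Nayak. On fair division with binary valuations respecting social networks. arXiv:2111.11528, 2021.
14. B. Mohar. Isoperimetric numbers of graphs. *Journal of Combinatorial Theory, Series B* 47, 1989.
15. K. Tikhomirov and P. Youssef. The spectral gap of dense random regular graphs. *Annals of Probability* 47, 2019.
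16. J. Tucker-Foltz. Thou shalt covet the average of thy neighbors' cakes. arXiv:2106.11178, 2021.
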